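# Transformer-based CoVaR: Minimax Rates at the Distress Scenario

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional Value-at-Risk (CoVaR) evaluates a conditional quantile at a scenario in which other institutions sit at their Value-at-Risk. This scenario often lies in a set that observed returns visit with probability zero. The error bound of Chen, Boot, Kong and Wang (2026) for Transformer-based CoVaR rests on a transfer assumption that can fail in this case. We prove a faster bound that requires neither this assumption nor a Lipschitz constraint on the network. Our estimator refits the Transformer on shrinking neighborhoods of the scenario. For sparse targets, it attains the minimax rate up to a constant. For targets built on norm-bounded attention, it attains the minimax exponent, and we identify the smoothness above which the singular scenario costs nothing in that exponent. The number and dimension of the news embeddings enter only logarithmically.

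**Keywords:** Systemic Risk, Transformer, Quantile Regression, Covariate Shift, Minimax Rate

**JEL Classification Codes:** C14, C45, C58

## 1 Introduction

The bank failures of 2008 left supervisors with a practical question: how much does one institution stand to lose when its peers are in trouble? CoVaR (Adrian and Brunnermeier, 2016) answers with a conditional quantile of the institution's return, evaluated where the peers are at their Value-at-Risk (VaR). Chen, Boot, Kong and Wang (2026), hereafter CBKW, let this quantile depend on news. They fit a Transformer to peer returns and news embeddings, and then plug in estimated VaRs.

Their Theorem 1 bounds the error of this forecast. It assumes that the mean squared error at the distress scenario is at most a constant multiple of the mean squared error under the distribution of the data. In their application, however, seven peer VaRs are affine in four macroeconomic variables. The scenario is then confined to a four-dimensional plane in $\mathbb R^7$, which continuously distributed returns never visit. Their bound also has a slow stochastic term, and it multiplies the VaR error by the Lipschitz constant of the network class.

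In this paper, we remove these three limitations. Suppose that the scenario has codimension $c$ and that the quantile is a $\beta$-Hölder function of $s$ variables, namely the peer returns and a few unknown attention features. Suppose also that the features have entropy of order $\Lambda\eta^{-a}$ at accuracy $\eta$, where $\Lambda$ is logarithmic in the input size. With $T$ observations, and apart from the VaR error, we obtain the rate

$$
\psi_T=T^{-\frac{\beta}{2\beta+s}}+\Big(\frac{\Lambda}{T}\Big)^{\frac1{2+a}}+\Big(\frac{\Lambda}{T}\Big)^{\frac{\beta}{2\beta+a+c}}. \tag{1}
$$

The difficulty is that the bias is small only near the scenario, where there are too few observations to learn the attention weights accurately. Our estimator therefore works from coarse to fine. Large neighborhoods determine the part of the quantile function that is locally polynomial in the returns. Small neighborhoods determine only the remainder, which is much less sensitive to the attention weights.

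We make three contributions. First, we prove an out-of-sample bound for arbitrary network classes (Theorem 1). Second, we derive (1), up to a factor that is constant for sparse targets and subpolynomial in general (Corollary 1). Third, we prove lower bounds of order (1) for sparse targets and for norm-bounded attention (Theorem 2). We also correct a missing square root in the statement of CBKW.

**Outline.** Section 2 discusses earlier work, Section 3 defines the estimator, Section 4 states the results, and Section 5 concludes. Appendices A–C prove the results, using lemmas from Appendices D–F.

## 2 Literature Review

Three lines of work are relevant. The first concerns nonlinear CoVaR and network quantile regression. Keilbar and Wang (2022) estimate CoVaR with neural networks, and CBKW add text. Huang (2023) handles the zero-probability conditioning event by kernel smoothing, without learned text features. Near-minimax rates under the training distribution are known for ReLU networks (Schmidt-Hieber, 2020; Padilla et al., 2022) and for Transformers (Lai and Sun, 2026). Chen, Wang, Wei and Wu (2026) study stochastic gradient descent for attention-based quantiles, with fixed dimensions and a penalized target.

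The second line concerns covariate shift. Feng et al. (2024) and Kengne and Mossa Ockegna (2026) treat deep quantile regression over Hölder classes. Reweighting by a density ratio, the usual remedy for shift, is unavailable when the target law is singular. Kpotufe and Martinet (2021), Pathak et al. (2022) and Wang et al. (2025) allow singular targets, and the last of these is closest to our geometry. Its rate without target labels is $T^{-\beta/(2\beta+D)}$, where $D$ is the ambient dimension, which here includes every embedding coordinate. Banerjee and Sarkar (2026) obtain pointwise rates for $\beta\le1$ by training a Lipschitz-constrained network on one neighborhood of the query point.

The third line concerns unknown features. The first term of (1) is the rate of Stone (1982). Without shift, the second term appears in Yang and Tokdar (2015) for $a=0$, and in Raskutti et al. (2011) for $\ell_1$-bounded linear models, where $a=2$. Bertin and Lecué (2008) and Lepski and Serdyukova (2014) estimate sparse and single-index functions at a point. To our knowledge, the third term of (1), and the attainability of the second at a singular scenario, are new.

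Our method borrows two ideas. Coarse-to-fine residual fitting is familiar from scattered data approximation (Floater and Iske, 1996). Correcting a large-sample fit by a simple contrast is familiar from transfer learning (Li et al., 2022). Our attention covers use Maurey's sampling argument (Pisier, 1981), following Edelman et al. (2022) and Trauger and Tewari (2024).

## 3 Methodology

### 3.1 Systemic Risk Modeling

Fix one of $J$ banks. Let $Y_t$ be its return, $R_t\in\mathbb R^k$ the $k\le J-1$ peer returns that enter the model, and $E_t\in\mathcal E\subset\mathbb R^{d_e\times n}$ the embeddings of $n$ news items. We allow $k=0$. Write $f^*(r,e)$ for the $\tau$-quantile of $Y_t$ given $(R_t,E_t)=(r,e)$, and $P_E$ for the law of $E_t$.

At the forecast date, let $U$ be the vector of peer VaRs and $E\sim P_E$ the news. The object of interest is

$$
\operatorname{CoVaR}=f^*(U,E).
$$

We take $U$ to be bounded and rescale so that $U\in[0,1)^k$. Returns may be unbounded. Since $J$ is fixed, our upper bounds extend to the maximum over banks by a union bound.

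**Step 1: Estimation of VaR.** The first step supplies a forecast $\widehat U$ and a set $\widehat{\mathcal U}\subset[0,1)^k$ of possible forecasts. In the linear specification of CBKW, $U=\alpha+\Gamma M$ for a vector $M\in\mathbb R^m$ of lagged state variables. We then estimate the coefficients on a separate block of data and set

$$
\widehat U=\widehat\alpha+\widehat\Gamma M,\qquad \widehat{\mathcal U}=(\widehat\alpha+\widehat\Gamma\mathbb R^m)\cap[0,1)^k. \tag{2}
$$

**Step 2: Estimation of CoVaR.** The second step uses observations $(Y_t,R_t,E_t)$, $t=1,\dots,T$, which are i.i.d. as in the proofs of CBKW. This sample, the set $\widehat{\mathcal U}$, and the pair $(U,E)$ are mutually independent.

CBKW pass from the training distribution to the scenario through their Assumption D.1:

$$
\mathbb E(f-f^*)^2(U,E)\lesssim\mathbb E(f-f^*)^2(R_t,E_t)\quad\text{for all }f\in\mathcal F. \tag{3}
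$$

If $m<k$, then $U$ lies in a hyperplane $\{v^\top r=v_0\}$. Take $f^*=0$ and $f=(\eta-|v^\top r-v_0|)_+$, a network with three ReLU units. The left side of (3) equals $\eta^2$. If $R_t$ has a density, the right side is $o(\eta^2)$ as $\eta\to0$. Thus (3) fails even for very small Lipschitz networks.

### 3.2 Transformer Architecture

Let $d=k+d_e$, and let $Z=Z(r,e)\in\mathbb R^{d\times n}$ be the matrix whose column $Z_i$ stacks $r$ on the $i$th column of $e$. An *attention block* with $q\ge1$ heads is a map $g=(g_1,\dots,g_q)$ with

$$
g_\iota(r,e)=v_\iota^\top Z\,\sigma_S(Z^\top A_\iota Z)\,\omega. \tag{4}
$$

Here $\sigma_S$ is the column-wise softmax, $v_\iota\in\mathbb R^d$, $A_\iota\in\mathbb R^{d\times d}$, and $\omega\in\mathbb R^n$ is a probability vector.

Our networks apply a ReLU multilayer perceptron (MLP) to $(r,g(r,e))$. This is the one-layer architecture of CBKW with the key and query matrices merged into an unrestricted $A_\iota$. The feed-forward sublayer is the identity, and one further head, with zero scores, passes on the returns. Theorem 1 does not depend on this choice of architecture.

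### 3.3 Transformer-based Estimator

Fix $\beta>0$ and let $\mu=\lceil\beta\rceil$. Choose a number of stages $L\le T$ and integer powers of two

$$
1=w_0\ge w_1\ge\dots\ge w_L=h.
$$

Let $\mathcal Q_l$ be the collection of half-open dyadic cubes of side $w_l$ that meet $\widehat{\mathcal U}$, and let $S_l$ be their union. Then $S_1\supset\dots\supset S_L$.

Draw $\xi_1,\dots,\xi_L$ uniformly from $[0,1)^k$, independently of each other and of all data. The *nodes* of a cube $Q\in\mathcal Q_l$ with lower corner $x_Q$ are

$$
x_Q+w_l(i+\xi_l)/\mu,\qquad i\in\{0,\dots,\mu-1\}^k.
$$

On $Q$, let $(\mathcal P_lf)(\cdot,e)$ be the polynomial of degree less than $\mu$ in each coordinate that interpolates $f(\cdot,e)$ at these nodes. Set $\mathcal P_0=0$.

Stage $l$ uses a class $\mathcal F_l$ and a radius $\delta_l$. Let $S_l^+$ be the union of $S_l$ and the dyadic cubes of side $h$ that contain a node of stage $l-1$, with $S_1^+=S_1$. Let $\mathcal N_l\subset\mathcal F_l$ be a smallest $\delta_l$-net of $\mathcal F_l$ in the sup-norm on $S_l^+\times\mathcal E$.

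Split the sample into disjoint folds $\mathcal T_1,\dots,\mathcal T_L$ of size $\lfloor T/L\rfloor$, and set $\widetilde f_0=0$. At stage $l$, form the candidates

$$
F_f=\operatorname{clip}_K\big\{\mathcal P_{l-1}\widetilde f_{l-1}+(I-\mathcal P_{l-1})f\big\},\qquad f\in\mathcal N_l, \tag{5}
$$

where $\operatorname{clip}_K$ truncates to $[-K,K]$ and $K$ is the constant in Assumption 2 below. Let $\widetilde f_l$ be a candidate that minimizes

$$
\sum_{t\in\mathcal T_l}\mathbf 1\{R_t\in S_l\}\,\rho_\tau\big(Y_t-F_f(R_t,E_t)\big),\qquad \rho_\tau(y)=y(\tau-\mathbf 1\{y<0\}).
$$

The forecast is

$$
\widehat{\operatorname{CoVaR}}=(\mathcal P_L\widetilde f_L)(\widehat U,E), \tag{6}
$$

and we set it to zero if $\widehat U\notin S_L$. For $L=\beta=1$, this procedure fits one network near the scenario and evaluates it at a randomly perturbed VaR forecast.

## 4 Theoretical Results

**Notation.** For $\nu>0$, the norm $\|\cdot\|_{C^\nu}$ is the maximum of the sup-norms of the derivatives of order less than $\nu$ and the $(\nu-\lceil\nu\rceil+1)$-Hölder constants of those of order $\lceil\nu\rceil-1$. Put $\bar\beta=\min(\beta,1)$. Constants $C$ depend only on $\tau,k,q,\beta$ and the fixed constants in the assumptions. They do not depend on $T,n,d$ or $L$. We write $X_T\lesssim_Pa_T$ for $X_T=O_p(a_T)$.

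**Assumption 1 (Conditional Distribution).** Given $(R_t,E_t)=x$, the return $Y_t$ has a density bounded by $\bar p$. Its distribution function satisfies $|F(f^*(x)+z\mid x)-\tau|\ge\underline p|z|$ for $|z|\le\kappa$, where $\underline p,\kappa>0$.

**Assumption 2 (Smoothness in Returns).** For every $e$, $\|f^*(\cdot,e)\|_{C^\beta}\le K$ on $[0,1]^k$.

**Assumption 3 (Consistency of VaR).** $\|\widehat U-U\|_\infty=O_p(b_T)$ with $b_T\to0$, and $\mathrm P(\widehat U\in\widehat{\mathcal U})\to1$.

With $\beta=1$, these correspond to the three main assumptions of CBKW, except that we place no Lipschitz condition on the fitted class. The next assumption replaces (3).

**Assumption 4 (Scenario Geometry).** There is an integer $0\le m\le k$ for which the following hold.

- (i) Given $E_t$, the density of $R_t$ lies in $[1/K,K]$ on the unit cube.
- (ii) Every dyadic cube of side $w\le1$ contains at most $K(w/w')^m$ dyadic cubes of side $w'\le w$ that meet $\widehat{\mathcal U}$.
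- (iii) $\mathrm P(U\in Q\mid E)\le Kw^m$ for every cube $Q$ of side $w$.

We call $c=k-m$ the *codimension*. Under (2), part (ii) holds because a subset of an $m$-dimensional plane of diameter $O(w)$ is covered by $O((w/w')^m)$ balls of radius $w'$. Part (iii) holds if $\Gamma$ has rank $m$ and $M$ has a bounded density given $E$. If $U$ itself has a bounded density given $E$, we can take $c=0$ and $\widehat{\mathcal U}=[0,1)^k$, with any first step and no separate block of data.

We measure errors at stage $l$ by

$$
\|D\|_l^2=w_l^{-c}\int\!\!\int_{S_l}D(r,e)^2\,dr\,P_E(de).
$$

By part (ii), $S_l$ has volume at most $Kw_l^c$. Hence $\|D\|_l\le\sqrt K\sup_{S_l\times\mathcal E}|D|$.

**Theorem 1 (Out-of-Sample CoVaR Error).** *Suppose that Assumptions 1–4 hold and $h\ge b_T$. Let $V_l$ and $\alpha_l$ be deterministic numbers such that, almost surely,*

$$
\log|\mathcal N_l|\le V_l,\qquad \inf_{f\in\mathcal F_l}\|(I-\mathcal P_{l-1})(f-f^*)\|_l\le\alpha_l.
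$$

*Then, for a constant $C_0\ge1$,*

$$
\big|\widehat{\operatorname{CoVaR}}-\operatorname{CoVaR}\big|\lesssim_P\sum_{l=1}^LC_0^{L-l}\left(\alpha_l+\delta_l+\sqrt{\frac{LV_l}{Tw_l^c}}\right)+h^\beta+b_T^{\bar\beta}. \tag{7}
$$

*Proof.* See Appendix A. ∎

To compare with CBKW, let $V(\delta)$ be the sup-norm log covering number of a class $\mathcal F$. Their Theorem 1 states the bound $\widetilde R+L_{\mathcal F}b_T$, where $L_{\mathcal F}$ is the Lipschitz constant of the class and

$$
\widetilde R=\inf_{f\in\mathcal F}\|f-f^*\|_\infty^2+\delta+\sqrt{V(\delta)/T}.
$$

In their proof, $\widetilde R$ bounds a mean *squared* error, so Markov's inequality yields $\widetilde R^{1/2}$. The square root cannot be dropped in general. For $\mathcal F=\{f^*+T^{-1/8}\}$, $\delta=T^{-1/4}$ and $b_T=T^{-1/2}$, the error has order $T^{-1/8}$ while the stated bound has order $T^{-1/4}$. The bound that their argument supports is therefore

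$$
\inf_{f\in\mathcal F}\|f-f^*\|_\infty+\sqrt\delta+\{V(\delta)/T\}^{1/4}+L_{\mathcal F}b_T. \tag{8}
$$

With $c=0$, $L=\beta=1$ and $h\asymp b_T$, Theorem 1 gives

$$
\inf_{f\in\mathcal F}\|f-f^*\|_\infty+\delta+\{V(\delta)/T\}^{1/2}+b_T. \tag{9}
$$

Both middle terms of (8) are squared, and $L_{\mathcal F}$ disappears. The squaring comes from a standard variance argument, Lemma D.1. That lemma does not use Assumption 4, so it gives the same gain for minimization over a net under the assumptions of CBKW. The removal of $L_{\mathcal F}$ and the extension to $c>0$ come from (5) and (6).

To obtain explicit rates, we put structure on the target.

**Assumption 5 (Composite Target).** On $[0,1]^k\times\mathcal E$, we have $f^*(r,e)=\phi(r,g(r,e))$, where $\|\phi\|_{C^\beta}\le K'$ on $[0,1]^k\times[-1,1]^q$ and $g$ belongs to a class $\mathcal G$. For some $a\ge0$, $\Lambda\ge\log 2$ and every $\eta\in(0,1]$, there is a known set $\mathcal G_\eta$ of attention blocks with

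$$
\log|\mathcal G_\eta|\le K'\Lambda\eta^{-a},\qquad \sup_{g\in\mathcal G}\min_{\widetilde g\in\mathcal G_\eta}\int\|g(\cdot,e)-\widetilde g(\cdot,e)\|_{C^\mu}^2P_E(de)\le\eta^2.
$$

All maps in $\mathcal G$ and $\mathcal G_\eta$ take values in $[-1,1]^q$ and have $C^\mu$ norm in $r$ at most $K'$.

Here $a$ is fixed, while $\Lambda$ may grow with $T$. Put $s=k+q$. Lemma E.2 verifies the conditions on $\mathcal G$ in two models.

- **Model S (sparse target).** The columns of $e$ are $p_i+x_iu$ with $x\in[0,1]^n$. The given unit vectors $p_i,u$ satisfy $p_i^\top u=0$ and $|p_i^\top p_j|\le\Delta<1$ for $i\ne j$. The map $g$ selects $q\le n$ unknown coordinates of $x$. Here $a=0$ and $\Lambda=\log(2n)$. With $k=0$, this is the target treated in the proof of Corollary 1 of CBKW.
- **Model N (norm-bounded attention).** The entries of $e$ lie in $[-1,1]$. The map $g$ is any block (4) with $\|v_\iota\|_1\le1$ and $\sum_{i,j}|(A_\iota)_{ij}|\le B$, for a fixed $B$. Here $a=2$ and $\Lambda=\log(2dn)$. The target may depend on every article, and the attention weights may depend on the returns.

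**Corollary 1 (Convergence Rate).** *Suppose that Assumptions 1–5 hold and $\Lambda\le T$. Let $\gamma=a(\beta-1)_+$ and let $\psi_T$ be given by (1). There are Transformer classes $\mathcal F_l$, radii $\delta_l$ and scales $w_l$, not depending on $f^*$, for which*

$$
\big|\widehat{\operatorname{CoVaR}}-\operatorname{CoVaR}\big|\lesssim_PC_T\big(\psi_T+b_T^{\bar\beta}\big)
$$

*uniformly over the targets. One may take:*

- *(i) $C_T=1$ if $c\gamma=0$, or if the last two terms of (1) are $O(T^{-\zeta})$ times the first for a fixed $\zeta>0$;*
- *(ii) $C_T=(\log T)^C$ if $c\ne\gamma$;*
- *(iii) $C_T=\exp(C\sqrt{\log T})$ in all cases.*

*Proof.* See Appendix B. ∎

If $\beta\ge1$ and $b_T=T^{-1/2}$, the VaR term is negligible. The remaining terms are unavoidable even when the VaRs are known.

**Theorem 2 (Minimax Lower Bound).** *Fix $0\le m\le k$, $q\ge1$ and $\beta>0$, and let $\Lambda\le T$. Consider Model S, or Model N with $d_e\ge\max(n,T^2)$. There are distributions of covariates and noise that satisfy Assumptions 1, 3 and 4 with fixed constants and $\widehat U=U$, and there is a $\theta>0$, such that for all large $T$,*

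$$
\inf_{\widehat{\operatorname{CoVaR}}}\ \sup_{f^*}\ \mathrm P\Big(\big|\widehat{\operatorname{CoVaR}}-\operatorname{CoVaR}\big|\ge\theta\psi_T\Big)\ge\theta.
$$

*The infimum is over all estimators and the supremum is over the targets of the model.*

*Proof.* See Appendix C. ∎

In Model S we have $\gamma=0$. When the VaR term is negligible, the minimax rate is therefore, up to constants,

$$
T^{-\beta/(2\beta+s)}+\{\log(2n)/T\}^{\beta/(2\beta+c)}.
$$

Up to logarithms, Corollary 1 of CBKW states the rate $T^{-2\beta/(s+4\beta)}+T^{-1/4}$. With the square root restored, this becomes $T^{-\beta/(s+4\beta)}+T^{-1/8}$. For $n$ polynomial in $T$, our rate is polynomially faster than the restored rate for all $\beta$ and $s$. It is also faster than the stated rate when $s<2\beta$. When $s>2\beta$, no estimator attains the stated rate uniformly.

In Model N, the minimax rate is, up to the factor $C_T$,

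$$
T^{-\beta/(2\beta+s)}+(\Lambda/T)^{1/4}+(\Lambda/T)^{\beta/(2\beta+2+c)}.
$$

The last term, which alone involves the scenario, is at most the second when $\beta\ge1+c/2$. Above this threshold, a singular scenario does not change the exponent.

Using several stages gives a polynomial gain. The larger of the last two terms of (1) is $(\Lambda/T)^{\beta/(2\beta+a+\max(c,\gamma))}$. With a single stage, our proof gives $c+\gamma$ in place of $\max(c,\gamma)$. For example, take Model N with $k=7$, $m=4$, $q=1$ and $\beta=4$. The exponent then improves from $4/19$ to the optimal $1/4$.

**Remark (Serial dependence).** Suppose that the data are stationary and absolutely regular with geometrically decaying coefficients. Keep one date in every $\lceil C\log T\rceil$, and leave such gaps after the first-step block and before the forecast date. The joint law is then within $o(1)$ in total variation of the independent one (Yu, 1994). The upper bounds therefore hold with $T/\log T$ in place of $T$.

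## 5 Conclusion

Text-based CoVaR can be estimated at the minimax exponent even when the distress scenario is singular with respect to the data. The codimension of the scenario affects only the cost of learning the text features. For norm-bounded attention, sufficient smoothness removes this effect as well.

Our results are statistical. The estimator minimizes exactly over finite nets and is tuned with knowledge of $\beta,m,q,a$ and $b_T$, and we make no claim about gradient-based training. The lower bound for Model N concerns high-dimensional embeddings. Whether the factors in parts (ii) and (iii) of Corollary 1 are necessary remains open.

## Appendix A: Proof of Theorem 1

Define the stronger norm

$$
[D]_l^2=w_l^m\sum_{Q\in\mathcal Q_l}\int\sup_{r\in Q}D(r,e)^2\,P_E(de).
$$

**Lemma A.1.** *For $l\ge1$ and $Q\in\mathcal Q_l$, the following hold.*

- *(a) $\sup_Q|\mathcal P_lD(\cdot,e)|\le C\max_x|D(x,e)|$, where $x$ ranges over the nodes of $Q$.*
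- *(b) For $0<\nu\le\beta$, $\sup_Q|(I-\mathcal P_l)D(\cdot,e)|\le Cw_l^\nu\|D(\cdot,e)\|_{C^\nu}$.*
- *(c) If $D$ does not depend on $\xi_l$, then $\mathbb E_{\xi_l}[\mathcal P_lD]_l^2\le C\|D\|_l^2$.*
- *(d) For $l<L$, $\|D\|_{l+1}^2\le K[D]_l^2$.*

*Proof.* Rescale $Q$ to the unit cube. In each coordinate the nodes are at least $1/\mu$ apart, so every Lagrange basis polynomial is bounded by $\mu^{k(\mu-1)}$. This gives (a).

For (b), subtract from $D$ its Taylor polynomial of degree $\lceil\nu\rceil-1$ at $x_Q$. The operator $\mathcal P_l$ reproduces this polynomial, and the remainder is at most $Cw_l^\nu\|D(\cdot,e)\|_{C^\nu}$ on $Q$. Apply (a) to the remainder.

For (c), partition $Q$ into $\mu^k$ equal subcubes. Each node is uniform on one of them, so

$$
\mathbb E_{\xi_l}\sum_xD(x,e)^2=\mu^kw_l^{-k}\int_QD(r,e)^2dr.
$$

Apply (a), multiply by $w_l^m$, sum over $Q$ and integrate over $e$.

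For (d), Assumption 4(ii) bounds the volume of $S_{l+1}\cap Q$ by $K(w_l/w_{l+1})^mw_{l+1}^k=Kw_l^mw_{l+1}^c$. Bound $D^2$ by its supremum on each $Q$ and sum. ∎

*Proof of Theorem 1.* **Step 1 (Recursion).** Put $\epsilon_l^2=\mathbb E\|\widetilde f_l-f^*\|_l^2$ for $l\ge1$, and $\epsilon_0=0$. Since $|f^*|\le K$ on the unit cube, clipping does not increase the distance to $f^*$. Hence, on $S_l\times\mathcal E$,

$$
|F_f-f^*|\le|\mathcal P_{l-1}(\widetilde f_{l-1}-f^*)|+|(I-\mathcal P_{l-1})(f-f^*)|. \tag{10}
$$

The first term vanishes for $l=1$. For $l\ge2$, the function $\widetilde f_{l-1}$ does not depend on $\xi_{l-1}$. Parts (d) and (c) of Lemma A.1 therefore give

$$
\mathbb E\|\mathcal P_{l-1}(\widetilde f_{l-1}-f^*)\|_l^2\le C\epsilon_{l-1}^2.
$$

For the second term of (10), note that $S_l^+$ contains $S_l$ and all nodes of stage $l-1$. By Lemma A.1(a), replacing $f\in\mathcal F_l$ by its nearest net point changes this term by at most $C\delta_l$. Its smallest $\|\cdot\|_l$ norm over $\mathcal N_l$ is thus at most $\alpha_l+C\delta_l$.

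Condition on $\widehat{\mathcal U}$, on $\xi_1,\dots,\xi_{l-1}$ and on the first $l-1$ folds. The candidates (5) and the set $S_l$ are then fixed, and fold $l$ is still i.i.d. Apply Lemma D.1 with $S=S_l$ and $N=\lfloor T/L\rfloor\ge T/(2L)$. By Assumption 4(i), the quantity $\mathcal D(F)$ in that lemma is within a factor $K$ of $w_l^c\|F-f^*\|_l^2$. Dividing by $w_l^c$, taking expectations and then square roots, we obtain

$$
\epsilon_l\le C_0\left(\epsilon_{l-1}+\alpha_l+\delta_l+\sqrt{\frac{LV_l}{Tw_l^c}}\right).
$$

By induction, $\epsilon_L$ is at most $C_0$ times the sum in (7).

**Step 2 (Evaluation at the scenario).** For $\lambda\ge1$, let $\Omega_\lambda$ be the event that $\widehat U\in\widehat{\mathcal U}$ and $\|\widehat U-U\|_\infty\le\lambda b_T$. Write $D=\mathcal P_L(\widetilde f_L-f^*)$. On $\Omega_\lambda$,

$$
\widehat{\operatorname{CoVaR}}-\operatorname{CoVaR}=D(\widehat U,E)+(\mathcal P_Lf^*-f^*)(\widehat U,E)+\{f^*(\widehat U,E)-f^*(U,E)\}.
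$$

By Lemma A.1(b) and Assumption 2, the last two terms together are at most $Ch^\beta+C(\lambda b_T)^{\bar\beta}$ in absolute value.

Let $Q^\lambda$ be the closed cube of side $(2\lambda+1)h$ with the same center as $Q$. Since $b_T\le h$, on $\Omega_\lambda$ the event $\widehat U\in Q$ implies $U\in Q^\lambda$. Therefore

$$
\mathbf 1_{\Omega_\lambda}D(\widehat U,E)^2\le\sum_{Q\in\mathcal Q_L}\mathbf 1\{U\in Q^\lambda\}\sup_{r\in Q}D(r,E)^2.
$$

The pair $(U,E)$ is independent of $(D,\mathcal Q_L)$. By Assumption 4(iii) and Lemma A.1(c), the expectation of the right side is at most

$$
K(2\lambda+1)^m\,\mathbb E[D]_L^2\le C(2\lambda+1)^m\epsilon_L^2.
$$

Assumption 3 makes $\limsup_T\mathrm P(\Omega_\lambda\text{ fails})$ arbitrarily small for large $\lambda$. Markov's inequality completes the proof. ∎

## Appendix B: Proof of Corollary 1

Let $h=2^{-H}$ be the smallest power of two with $h^\beta\ge\min(1,\psi_T+b_T^{\bar\beta})$. For large $T$, this choice ensures

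$$
h\ge b_T,\qquad H=O(\log T),\qquad Th^{2\beta+s}\ge1,\qquad \Theta:=\frac\Lambda T\,h^{-(2\beta+a+\max(c,\gamma))}\le1.
$$

For the last inequality, note that $2\beta+a+\gamma=(2+a)\beta$ whenever $\gamma>0$.

Let $\mathcal F(\eta)$ be the class defined in Appendix E. Choose

$$
\mathcal F_l=\mathcal F(\eta_l),\qquad \eta_l=h\,(h/w_{l-1})^{(\beta-1)_+}\le1,\qquad \delta_l=C_1h^\beta.
$$

Lemma F.1 gives $\alpha_l\le Ch^\beta$. Write $w_l=2^{-x_l}$, with integers $0=x_0\le\dots\le x_L=H$. Since $\eta_l^{-a}=h^{-a-\gamma}w_{l-1}^\gamma$, Lemma E.1 gives

$$
\frac{V_l}{Tw_l^c}\le C\left(\frac{h^{-s}}T+\frac{\Lambda h^{-a-\gamma}w_{l-1}^\gamma}{Tw_l^c}\right)\le Ch^{2\beta}(1+\Theta2^{y_l}),
$$

where

$$
y_l=cx_l-\gamma x_{l-1}-(c-\gamma)_+H.
$$

By Theorem 1, the corollary holds with

$$
C_T=L^{3/2}C_0^L\Big(1+\Theta\max_l2^{y_l}\Big)^{1/2}.
$$

It remains to choose the scales.

*One stage.* If $c\gamma=0$ or $H=0$, take $L=1$. Then $y_1=0$ and $C_T$ is bounded. This proves the first case of (i). From now on, assume $c,\gamma,H>0$.

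*Equal spacing.* For $x_l=\lceil lH/L\rceil$, we have

$$
y_l\le c(x_l-x_{l-1})\le c(H/L+1).
$$

In the second case of (i), $\Theta=O(T^{-2\zeta})$. A sufficiently large fixed $L$, depending on $\zeta$, then makes $C_T$ bounded. In general, $L=\lceil\sqrt H\rceil$ gives (iii).

*The case $\gamma>c$.* Set $x_l=\min\{H,\lfloor\gamma x_{l-1}/c\rfloor+1\}$. Then $y_l\le c$ and $x_l\ge\min\{H,(\gamma/c)^{l-1}\}$.

*The case $c>\gamma$.* Set $H-x_l=\lfloor\gamma(H-x_{l-1})/c\rfloor$. Then $H-x_l\le(\gamma/c)^lH$ and

$$
y_l=\gamma(H-x_{l-1})-c(H-x_l)\le c.
$$

In each of the last two cases, the sequence reaches $H$ after $L=O(\log\log T)$ steps. This proves (ii). All constants are independent of the target. ∎

## Appendix C: Proof of Theorem 2

**Step 1 (Design).** Let $M$ be uniform on $[0,1)^m$ and set $U=(M,\frac12,\dots,\frac12)\in\mathbb R^k$. Let $\varepsilon_0,\dots,\varepsilon_k$ be Gaussian with variance one and $\tau$-quantile zero. Let $x$ be uniform on $[0,1]^p$ and put $\bar x_i=2x_i-1$. The variables $M,\varepsilon_0,\dots,\varepsilon_k,x$ are independent.

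In Model S, take $p=n$ and build $E$ from $x$. In Model N, take $p=d_e$ and let every column of $E$ equal $\bar x$. In the latter case, each $v^\top\bar x$ with $\|v\|_1\le1$ is an admissible feature. Put

$$
R=U+(\varepsilon_1,\dots,\varepsilon_k),\qquad Y=f(R,E)+\varepsilon_0,
$$

and draw independent copies across dates.

Then $U$ is the vector of VaRs given $M$. Assumptions 1, 3 and 4 hold with $\widehat U=U$ and $\widehat{\mathcal U}=[0,1)^m\times\{\frac12\}^c$. The law $\mathrm P_f$ of the sample, including the state variables, satisfies

$$
\operatorname{KL}(\mathrm P_f\|\mathrm P_0)=\tfrac T2\,\mathbb Ef(R,E)^2.
$$

**Step 2 (Reduction to testing).** Suppose that $f_1,\dots,f_W$ are admissible targets, with $W\ge16$. Suppose that, for all $i\ne j$ and some $\epsilon>0$,

$$
\operatorname{KL}(\mathrm P_{f_i}\|\mathrm P_0)\le\tfrac14\log W,\qquad \mathbb E(f_i-f_j)^2(U,E)\gtrsim\epsilon^2,\qquad \mathbb E(f_i-f_j)^4(U,E)\lesssim\epsilon^4. \tag{11}
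$$

Consider the pseudometric $\varrho(f,f')=\mathbb E\min\{1,|f-f'|(U,E)/\epsilon\}$. The Paley–Zygmund inequality, applied to $(f_i-f_j)^2$, shows that $\varrho(f_i,f_j)\ge2\theta_0$ for a constant $\theta_0>0$.

Given the sample, an estimator is a function $\widehat f$ of $(U,E)$. By Fano's inequality, every test among the $W$ targets has average error probability at least

$$
1-\frac{\frac14\log W+\log2}{\log W}\ge\frac12.
$$

Apply this to the test that selects the $f_i$ nearest to $\widehat f$. For some $i$, we get $\mathbb E_{f_i}\varrho(\widehat f,f_i)\ge\theta_0/2$, and hence

$$
\mathrm P_{f_i}\big(|\widehat f-f_i|(U,E)\ge\theta_0\epsilon/4\big)\ge\theta_0/4.
$$

It suffices to establish (11) with $\epsilon$ at least of the order of each term of (1).

Fix a smooth $\chi:\mathbb R\to[0,1]$ with support in $(-\frac12,\frac12)$ and $\chi(0)=1$. Put

$$
\chi_w(r)=\prod_{i=m+1}^k\chi\big((r_i-\tfrac12)/w\big).
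$$

Then $\chi_w(U)=1$ and $\mathbb E\chi_w(R)^2\le w^c$. Below, $\varsigma>0$ is a small constant. If $w\le1$ and the derivatives of a function of each order $i\le\mu$ are bounded by $C\varsigma w^{\beta-i}$, then its $C^\beta$ norm is $O(\varsigma)$. This will ensure admissibility.

**Step 3 (The first term).** Let $w=1/\lceil T^{1/(2\beta+s)}\rceil$ and $z=(r_1,\dots,r_m,x_1,\dots,x_q)$. Partition $[0,1]^{m+q}$ into $N=w^{-(m+q)}$ cubes of side $w$, with centers $z^{(j)}$. For $b\in\{0,1\}^N$, define

$$
f_b=\epsilon\,\chi_w(r)\sum_{j=1}^Nb_j\prod_{i=1}^{m+q}\chi\big((z_i-z_i^{(j)})/w\big),\qquad\epsilon=\varsigma w^\beta.
$$

The summands have disjoint supports, so these targets are admissible and bounded by $\epsilon$.

For $N\ge8$, the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) supplies $W\ge2^{N/8}$ vectors at mutual Hamming distance at least $N/8$. Both moment conditions in (11) follow. The divergence is at most $T\varsigma^2w^{2\beta+c}/2\le\varsigma^2N/2$. Thus (11) holds for small $\varsigma$ and large $T$, with $\epsilon\asymp T^{-\beta/(2\beta+s)}$.

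**Step 4 (The other terms).** In Model S with $n<16$, the first term of (1) dominates up to a constant. We may therefore assume $p\ge16$. Put $t=(\log p)/T$, so that $1/T\le t\le1$ and $t\asymp\Lambda/T$.

For subsets $\mathcal I\subset\{1,\dots,p\}$ of size $N$, define

$$
\Sigma_{\mathcal I}=\sum_{i\in\mathcal I}\bar x_i,\qquad f_{\mathcal I}=\varsigma w^\beta\chi_w(r)\sin(\lambda\Sigma_{\mathcal I}),\qquad\epsilon=\varsigma w^\beta\lambda\sqrt N.
$$

We use three choices of parameters.

| Model | $N$ | $w$ | $\lambda$ | Order of $\epsilon$ |
|---|---|---|---|---|
| S | $1$ | $t^{1/(2\beta+c)}$ | $1$ | $t^{\beta/(2\beta+c)}$ |
| N | $\lceil t^{-1/2}\rceil$ | $1$ | $1/N$ | $t^{1/4}$ |
| N | $\lceil t^{-2/(2\beta+2+c)}\rceil$ | $N^{-1/2}$ | $N^{-1/2}$ | $t^{\beta/(2\beta+2+c)}$ |

Every row satisfies

$$
\lambda N\le1/w,\qquad\lambda^2N\le1,\qquad w^{2\beta+c}\lambda^2\le t. \tag{12}
$$

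The target $f_{\mathcal I}$ is a function of $r$ and the feature $\Sigma_{\mathcal I}/N$, which in Model S is an affine function of one coordinate $x_i$. The first inequality in (12) makes it admissible.

We need $W\ge\max(16,p^{N/8})$ subsets whose pairwise intersections have size at most $N/2$. In Model S, take all singletons. In Model N, we have $N\le2T\le2\sqrt p$. A uniformly chosen $N$-subset meets a given one in more than $N/2$ points with probability at most $2^N(N/p)^{N/2}$. A maximal family therefore has at least $\{p/(4N)\}^{N/2}$ members, which is enough for large $T$.

By (12), the divergence is at most

$$
T\varsigma^2w^{2\beta+c}\lambda^2N/6\le\varsigma^2N(\log p)/6.
$$

This gives the first condition in (11) for small $\varsigma$.

For the second, let $\varphi(y)=\sin(y)/y$ be the characteristic function of $\bar x_i$. For $0<\lambda\le1$, it satisfies $e^{-\lambda^2}\le\varphi(2\lambda)\le e^{-2\lambda^2/3}$. With $j=|\mathcal I\setminus\mathcal I'|\ge N/2$,

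$$
\begin{aligned}
\mathbb E(\sin\lambda\Sigma_{\mathcal I}-\sin\lambda\Sigma_{\mathcal I'})^2
&=1-\varphi(2\lambda)^N-\varphi(\lambda)^{2j}\{1-\varphi(2\lambda)^{N-j}\}\\
&\ge\varphi(2\lambda)^{N-j}\{1-\varphi(2\lambda)^j\}\\
&\ge e^{-1}(1-e^{-N\lambda^2/3})\gtrsim N\lambda^2.
\end{aligned}
$$

The fourth moment of the same difference is at most $\lambda^4\mathbb E(\Sigma_{\mathcal I}-\Sigma_{\mathcal I'})^4\le12N^2\lambda^4$. Hence (11) holds for every row. In Model S, the second term of (1) is at most the third, so all terms are covered. ∎

## Appendix D: Error Bound for Local Quantile Regression

**Lemma D.1.** *Suppose that Assumption 1 holds. Let $S\subset\mathbb R^k$, and let $\mathcal H$ be a finite class whose members, like $f^*$, are bounded by $K$ on $S\times\mathcal E$. Let $\widehat F\in\mathcal H$ minimize the check loss over those of $N$ i.i.d. observations for which $R_t\in S$. Define*

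$$
\mathcal D(F)=\mathbb E\big[\mathbf 1\{R_t\in S\}(F-f^*)^2(R_t,E_t)\big].
$$

*Then*

$$
\mathbb E\,\mathcal D(\widehat F)\le C\Big(\min_{F\in\mathcal H}\mathcal D(F)+\frac{\log|\mathcal H|}N\Big).
$$

*Proof.* Write $X_t=(R_t,E_t)$ and

$$
\ell_t(F)=\mathbf 1\{R_t\in S\}\big\{\rho_\tau(Y_t-F(X_t))-\rho_\tau(Y_t-f^*(X_t))\big\}.
$$

The check loss is 1-Lipschitz, so $|\ell_t(F)|\le2K$ and $\mathbb E\ell_t(F)^2\le\mathcal D(F)$. Integrating its derivative, as in Knight (1998), gives for $R_t\in S$

$$
\mathbb E[\ell_t(F)\mid X_t]=\int_0^{(F-f^*)(X_t)}\big\{\mathrm P(Y_t\le f^*(X_t)+z\mid X_t)-\tau\big\}\,dz.
$$

The integrand has the sign of $z$. By Assumption 1 and monotonicity, its absolute value lies between $\underline p\min(|z|,\kappa)$ and $\bar p|z|$. Therefore

$$
p_0\mathcal D(F)\le\mathbb E\ell_t(F)\le\tfrac{\bar p}2\mathcal D(F),\qquad p_0=\tfrac12\underline p\min\{1,\kappa/(2K)\}.
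$$

Let $\lambda=\min\{1/(2K),p_0/2\}$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, we have $\mathbb Ee^{-\lambda\ell_t(F)}\le e^{-\lambda p_0\mathcal D(F)/2}$. By independence,

$$
\mathbb E\max_{F\in\mathcal H}\exp\Big\{\tfrac12\lambda Np_0\mathcal D(F)-\lambda\sum_t\ell_t(F)\Big\}\le|\mathcal H|.
$$

Jensen's inequality and the definition of $\widehat F$ now give, for every $F\in\mathcal H$,

$$
\tfrac12Np_0\,\mathbb E\mathcal D(\widehat F)\le\mathbb E\sum_t\ell_t(\widehat F)+\frac{\log|\mathcal H|}\lambda\le\tfrac12N\bar p\,\mathcal D(F)+\frac{\log|\mathcal H|}\lambda.\qquad∎
$$

## Appendix E: Constructing the Cover

We use two published results. First, every member of the Hölder ball in Assumption 5 can be approximated uniformly within $h^\beta$ by a ReLU MLP of depth $O(\log(2/h))$ and width $O(h^{-s})$ (Schmidt-Hieber, 2020, Theorem 5). Second, a fixed ball of $C^\nu([-1,1]^q)$ has sup-norm log covering number $O(\varepsilon^{-q/\nu})$ at radius $\varepsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

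Let $\Phi$ be the set of MLPs of this size that lie within $h^\beta$ of the Hölder ball in sup-norm. Define the Transformer class

$$
\mathcal F(\eta)=\big\{(r,e)\mapsto\widetilde\phi(r,\widetilde g(r,e)):\ \widetilde\phi\in\Phi,\ \widetilde g\in\mathcal G_\eta\big\}.
$$

**Lemma E.1.** *If $\mathcal F_l=\mathcal F(\eta)$ and $\delta_l=C_1h^\beta$ with $C_1$ sufficiently large, then*

$$
\log|\mathcal N_l|\le C(w_l^ch^{-s}+\Lambda\eta^{-a}).
$$

*Proof.* The set $S_l$ consists of at most $Kw_l^ch^{-k}$ dyadic cubes of side $h$. Stage $l-1$ has at most $K\mu^kw_{l-1}^{-m}\le K\mu^kw_l^ch^{-k}$ nodes. Thus $S_l^+$ consists of at most $Cw_l^ch^{-k}$ such cubes.

On one of these cubes, with lower corner $x$, every $\phi$ in the Hölder ball satisfies

$$
\Big|\phi(r,z)-\sum_{|i|<\mu}\frac{\partial_r^i\phi(x,z)}{i!}(r-x)^i\Big|\le Ch^\beta.
$$

The coefficient $\partial_r^i\phi(x,\cdot)$ lies in a fixed ball of $C^{\beta-|i|}([-1,1]^q)$. A cover of this ball at radius $h^{\beta-|i|}$ has log cardinality $O(h^{-q})$. Using it changes the sum by $O(h^\beta)$.

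Taking products over multi-indices and cubes, we cover the Hölder ball on $S_l^+\times[-1,1]^q$ at radius $Ch^\beta$, with log cardinality at most $Cw_l^ch^{-k-q}$. The same centers cover $\Phi$ at radius $(C+1)h^\beta$. Composing them with each member of $\mathcal G_\eta$ covers $\mathcal F(\eta)$. After doubling the radius, the centers can be taken in $\mathcal F(\eta)$. ∎

**Lemma E.2.** *For a sufficiently large constant $K'$, Models S and N satisfy the conditions on $\mathcal G$ in Assumption 5.*

*Proof.* **Model S.** We use the selection heads of Edelman et al. (2022) and CBKW. Pad the vectors $p_i$ and $u$ with $k$ leading zeros. To select coordinate $i$, take $A=\lambda p_ip_1^\top$, $v=u$ and $\omega=(1,0,\dots,0)^\top$.

Token $j$ then has score $\lambda p_j^\top p_i$ and value $x_j$. The output lies in $[0,1]$, does not depend on $r$, and is within $ne^{-\lambda(1-\Delta)}$ of $x_i$. For large $\lambda$, the $n^q$ resulting blocks form a suitable $\mathcal G_\eta$.

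**Model N.** For an integer $\nu$, define on functions of $r\in[0,1]^k$ the norm

$$
\|D\|_{(\nu)}=\sum_{|i|\le\nu}\sup|\partial^iD|/i!.
$$

This norm is submultiplicative by Leibniz's rule, and $\|D\|_{C^\mu}\le C\|D\|_{(\mu)}$. Fix $e$ and one head, and write

$$
y_i=v^\top Z_i,\qquad\sigma_{ij}=Z_i^\top AZ_j,\qquad G_j=\frac{n^{-1}\sum_iy_i\exp(\sigma_{ij})}{n^{-1}\sum_i\exp(\sigma_{ij})}.
$$

The head equals $\sum_j\omega_jG_j$ and takes values in $[-1,1]$.

Every entry of $Z$ has norm at most 2. Hence $\|y_i\|_{(\nu)}\le2$, $\|\sigma_{ij}\|_{(\nu)}\le4B$ and $\|\exp(\sigma_{ij})\|_{(\nu)}\le\exp(4B)$. The denominator of $G_j$ is at least $\exp(-B)$ everywhere. Its reciprocal, and therefore $G_j$, has norm bounded by a constant that depends only on $\nu,k,B$.

Now take a second admissible pair $(\widetilde v,\widetilde A)$. The exponential series gives

$$
\|\exp(\sigma_{ij})-\exp(\widetilde\sigma_{ij})\|_{(\mu)}\le\exp(4B)\|\sigma_{ij}-\widetilde\sigma_{ij}\|_{(\mu)}.
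$$

Applying the identity $1/D-1/\widetilde D=(\widetilde D-D)/(D\widetilde D)$ to the denominators, we obtain

$$
\|G_j-\widetilde G_j\|_{(\mu)}\le\frac Cn\sum_i\Big(\|y_i-\widetilde y_i\|_{(\mu)}+\|\sigma_{ij}-\widetilde\sigma_{ij}\|_{(\mu)}\Big). \tag{13}
$$

The parameters $v,A,\omega$ range over polytopes with $2d$, $2d^2$ and $n$ vertices, respectively. Each parameter is the mean of a random vertex. Let $\widetilde v,\widetilde A,\widetilde\omega$ be independent averages of $N$ i.i.d. such vertices. Then each of

$$
y_i-\widetilde y_i,\qquad\sigma_{ij}-\widetilde\sigma_{ij},\qquad\sum_j(\omega_j-\widetilde\omega_j)G_j
$$

is an average of $N$ independent centered functions with bounded $\|\cdot\|_{(\nu)}$ norms.

Fix an integer $\nu>\mu+k/2$. The Sobolev embedding on the cube gives $\|\cdot\|_{(\mu)}\le C\|\cdot\|_{H^\nu}\le C'\|\cdot\|_{(\nu)}$. Since $H^\nu$ is a Hilbert space, each of the three averages has expected squared $\|\cdot\|_{(\mu)}$ norm at most $C/N$.

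The difference between the two heads is

$$
\sum_j(\omega_j-\widetilde\omega_j)G_j+\sum_j\widetilde\omega_j(G_j-\widetilde G_j).
$$

By (13), Jensen's inequality and the independence of $\widetilde\omega$ from $(\widetilde v,\widetilde A)$, its expected squared norm is at most $C/N$.

Apply this construction to all $q$ heads with a common $\widetilde\omega$, and integrate over $e$. Some realization satisfies

$$
\int\|g(\cdot,e)-\widetilde g(\cdot,e)\|_{C^\mu}^2P_E(de)\le C/N.
$$

Take $N=\lceil C\eta^{-2}\rceil$, and let $\mathcal G_\eta$ contain all blocks whose parameters are averages of $N$ vertices. This set does not depend on $P_E$, and it has at most $\{(4d^3)^qn\}^N$ elements. ∎

## Appendix F: Bias Rate

**Lemma F.1.** *Under Assumptions 4 and 5, for every stage $l$ and every $\eta\in(0,1]$,*

$$
\inf_{f\in\mathcal F(\eta)}\|(I-\mathcal P_{l-1})(f-f^*)\|_l\le C\Big(h^\beta+w_{l-1}^{(\beta-1)_+}\eta^{\bar\beta}\Big).
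$$

*Proof.* Choose $\widetilde g\in\mathcal G_\eta$ as in Assumption 5, and $\widetilde\phi\in\Phi$ within $h^\beta$ of $\phi$. Put

$$
\vartheta(e)=\|\widetilde g(\cdot,e)-g(\cdot,e)\|_{C^\mu},\qquad D=\phi(r,\widetilde g)-\phi(r,g).
$$

Then $\int\vartheta^2dP_E\le\eta^2$. For $f=\widetilde\phi(r,\widetilde g)$, we have $|f-f^*-D|\le h^\beta$. By Lemma A.1(a), this difference contributes at most $Ch^\beta$ to the norm. It remains to bound $(I-\mathcal P_{l-1})D$.

If $\beta\le1$, then $|D(r,e)|\le C\vartheta(e)^\beta$. By Lemma A.1(a), the same bound holds for $(I-\mathcal P_{l-1})D$ on $S_l$. Jensen's inequality gives $\|(I-\mathcal P_{l-1})D\|_l\le C\eta^\beta$.

If $\beta>1$, write

$$
D=(\widetilde g-g)^\top\int_0^1\nabla_z\phi\big(r,g+t(\widetilde g-g)\big)\,dt.
$$

The gradient $\nabla_z\phi$ has bounded $C^{\beta-1}$ norm. The inner map $r\mapsto(r,g+t(\widetilde g-g))$ has bounded $C^\mu$ norm and stays in the domain of $\phi$. The chain and product rules therefore give $\|D(\cdot,e)\|_{C^{\beta-1}}\le C\vartheta(e)$. By Lemma A.1(b),

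$$
\sup_{r\in S_l}|(I-\mathcal P_{l-1})D(r,e)|\le Cw_{l-1}^{\beta-1}\vartheta(e).
$$

This also holds for $l=1$, where $\mathcal P_0=0$ and $w_0=1$. Squaring and integrating over $S_l\times\mathcal E$ completes the proof. ∎
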